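# Packing terminal trees: An approximate min–max theorem for vertex separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(V\cup T,E)$ be a connected graph, where $T$ is a stable set of at least two terminals and each $v\in V$ has a positive integer capacity $w(v)$. The terminal tree inequalities of the multi-terminal vertex separator polytope charge a tree $d-1$ units at each nonterminal of degree $d$. We ask how many trees containing $T$ can be packed under these charges. An upper bound is the terminal toughness $\sigma$, the least deletion cost per additional component containing a terminal. We prove that at least $\sigma/36-2$ trees can always be packed. With unit capacities, these trees share only terminals. This is a vertex-disjoint Steiner version of the Tutte–Nash-Williams theorem, up to a constant factor. The main step is a rounding theorem that reduces the problem to the known edge-disjoint case. It also gives an $O(\Delta)$-approximation for packing element-disjoint Steiner trees when nonterminals have degree at most $\Delta$. For fractional packings we show that the best constant is 2. We approximate $\sigma$ within a factor of 2, which is optimal under the Unique Games Conjecture. Finally, we show that separating the terminal tree inequalities is NP-hard, which settles a question of Cornaz, Magnouche, Mahjoub and Martin.

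*Keywords:* Vertex separator, Terminal tree inequality, Steiner tree packing, Toughness, Extreme point, Complexity

## 1. Introduction

Let $G=(V\cup T,E)$ be a graph with a set $T$ of $k$ terminals. For $S\subseteq V$, let $c(S)$ be the number of components of $G-S$ that contain a terminal. The multi-terminal vertex separator problem asks for a cheapest $S$ with $c(S)=k$.

In their study of its polytope, Cornaz, Magnouche, Mahjoub and Martin [7] introduced the *terminal tree inequalities*

$$\sum_{v\in V(H)\cap V}(d_H(v)-1)\,x_v\ \ge\ q-1. \tag{1}$$

Here $H$ is a tree in $G$ whose $q\ge 2$ terminals are exactly its leaves. The terminal path and star tree inequalities are special cases. The complexity of separating (1) was left open [7, Remark 4.2].

These inequalities define a packing problem. A *spanning terminal tree* is a tree of $G$ that contains $T$ and has only terminals as leaves. Terminals may also be internal vertices. The *load* $a^H(v)$ of such a tree at $v\in V$ is $d_H(v)-1$ if $v$ lies in $H$, and $0$ otherwise. Given capacities $w$, let $\nu$ be the largest number of spanning terminal trees, with repetitions allowed, whose total load is at most $w$. Let $\nu^*$ be the fractional version of $\nu$.

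Vertex separators bound both numbers from above through the *terminal toughness*

$$\sigma=\min\Big\{\frac{w(S)}{c(S)-1}\ :\ S\subseteq V,\ c(S)\ge 2\Big\}.$$

This is a terminal version of Chvátal's toughness [6].

The load has a direct meaning in networks. When a message is multicast along $H$, router $v$ sends $d_H(v)-1$ copies of it. So $\nu$ is the number of messages that routers with limited output can deliver to all terminals. In the same setting, $\sigma$ is the best cost-to-damage ratio of an attack on the routers.

For $w\equiv1$, the equality $\nu=\lfloor\sigma\rfloor$ is classical in three cases.

- If $k=2$, it is Menger's theorem.
- If every nonterminal has two neighbors, both terminals, it is the tree packing theorem of Tutte [22] and Nash-Williams [20].
- If $V$ is stable, it follows from the hypergraph theorem of Frank, Király and Kriesell [9].

For general Steiner trees, the edge-disjoint problem is much better understood than the vertex-disjoint one. Kriesell [16] conjectured that $2p$-edge-connectivity of $T$ gives $p$ edge-disjoint Steiner trees. Lau [17] proved this with a larger constant. His constant was lowered by West and Wu [23] and by DeVos, McDonald and Pivotto [8].

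For trees that may share only terminals, Cheriyan and Salavatipour [5] obtain $\Omega(\kappa/\log k)$ trees from element-connectivity $\kappa$. The logarithmic loss is unavoidable under that hypothesis. Constant losses are known for restricted classes such as planar graphs [1,3].

We show that toughness removes the logarithm in every graph.

**Theorem 1.1.** *Let $G$ be connected, let $T$ be a stable set with $|T|\ge 2$, and let $w$ be positive and integral. Then*

$$\frac{\sigma}{36}-2\ \le\ \nu\ \le\ \nu^*\ \le\ \sigma\ \le\ 2\nu^*.$$

*The constant 2 in the last inequality is best possible.*

For $w\equiv1$, the theorem gives $\Omega(\sigma)$ trees that share only terminals and branch only at terminals.

The main new step is Theorem 5.1. Suppose a fractional network meets given edge-connectivity requirements between terminals and has degree less than $2/3$ at every nonterminal. Then some subgraph meets the same requirements and has degree at most three at every nonterminal. In such a subgraph, edge-disjoint paths between terminals cannot share a nonterminal, so the edge-disjoint theorem of [8] applies.

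The proof follows the iterative method of Jain [14], as extended to degree bounds in [18]. For integer degree bounds $b$, that method gives degree at most $2b+2$ [19]. With $b=1$ this allows degree four, where two paths can still cross. Reaching degree three is what gives vertex-disjointness.

We also obtain an $O(\Delta)$-approximation for packing element-disjoint Steiner trees when nonterminals have degree at most $\Delta$. To our knowledge, no constant factor was known for bounded degree.

Section 2 contains the hardness results. Section 3 gives a tractable formulation and proves the fractional part of Theorem 1.1. Section 4 studies the extreme points of a degree-constrained cut polytope. Section 5 derives the reduction to degree three. Section 6 completes the proof of Theorem 1.1 and gives some consequences. We end this section with notation.

For $A\subseteq V\cup T$, let $\delta(A)$ be the set of edges with exactly one end in $A$. For $F\subseteq E$, let $d_F(A)=|\delta(A)\cap F|$. We write $z(B)$ for the sum of a vector $z$ over a set $B$. The set $T$ is *$r$-edge-connected* if every edge cut separating two terminals has at least $r$ edges.

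A *terminal path* joins two distinct terminals and has no internal terminal. A *Steiner tree* is any tree containing $T$. Steiner trees are *element-disjoint* if they share no edge and no nonterminal.

Throughout the paper we make three assumptions.

**Assumption 1.** $G$ is connected and $k\ge2$.

**Assumption 2.** $T$ is stable. An edge between two terminals can be modelled by subdividing it.

**Assumption 3.** All capacities are positive integers.

## 2. Complexity analysis

We begin with the separation problem left open in [7].

**Theorem 2.1.** *It is NP-complete to decide whether a given rational $x\in[0,1]^V$ violates an inequality (1), even when $G-T$ is a tree.*

**Proof.** A violated tree is a certificate, so the problem is in NP. We reduce from Exact Cover by 3-Sets [10]. Let $Q_1,\dots,Q_n$ be triples with union $\{1,\dots,3m\}$, where $m\ge3$. Build $G$ with terminals $t_0,t_1,\dots,t_{3m}$ and the following nonterminals:

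- a vertex $h$, and a vertex $u_0$ adjacent to $h$ and $t_0$;
- for each $j$, a vertex $s_j$, and a vertex $l_j$ adjacent to $h$ and $s_j$;
- for each $j$ and each $i\in Q_j$, a vertex $u_{ij}$ adjacent to $s_j$ and $t_i$.

Then $G-T$ is a tree. Set

$$x_h=x_{s_j}=0,\qquad x_{l_j}=\frac2m,\qquad x_{u_0}=x_{u_{ij}}=1-\frac1m .$$

Let $H$ be a tree as in (1), with $q$ terminals and $\ell$ of the vertices $l_j$. Every vertex with a positive value has degree two in $G$. It therefore has degree two in $H$ whenever it belongs to $H$. Since terminals are leaves, $H$ contains exactly $q$ of the vertices $u_0,u_{ij}$. The left side of (1) is thus $q(1-1/m)+2\ell/m$, and (1) is violated exactly when

$$q-2\ell>m .$$

If $\ell=0$, then $q\le3\le m$, so (1) holds.

If $\ell\ge1$, then $h$ belongs to $H$, and each $s_j$ in $H$ is joined to $h$ through $l_j$. Hence $q\le1+\min\{3\ell,3m\}$, which gives

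$$q-2\ell\le1+\min\{\ell,\,3m-2\ell\}.$$

A violation therefore forces $\ell=m$ and $q=3m+1$. The $m$ corresponding triples then form an exact cover. Conversely, an exact cover gives a tree with $\ell=m$ and $q=3m+1$, whose inequality is violated. ■

The next result limits how well $\sigma$ can be approximated. A proof of the Unique Games Conjecture has been announced in [21]; we keep it as an explicit hypothesis.

**Theorem 2.2.** *Assuming the Unique Games Conjecture, it is NP-hard to approximate $\sigma$ within any constant smaller than 2, even for $w\equiv1$.*

**Proof.** Under the conjecture, Khot and Regev [15] proved the following for every $\varepsilon>0$. It is NP-hard to distinguish $n$-vertex graphs with a stable set of size at least $(1/2-\varepsilon)n$ from those with no stable set larger than $\varepsilon n$.

Given such a graph, add $m=\lceil\sqrt\varepsilon\,n\rceil$ universal vertices and call the result $J$. Form $G$ by attaching a pendant terminal to every vertex of $J$. Then $c(S)$ equals $|S|$ plus the number of components of $J-S$.

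In the first case, deleting the complement of a large stable set gives

$$\sigma\le\frac{(1/2+\varepsilon)n+m}{n+m-1}.$$

In the second case, consider any $S$. If some universal vertex is not in $S$, then $c(S)-1=|S|$. Otherwise $|S|\ge m$, and $J-S$ has at most $\varepsilon n\le\sqrt\varepsilon\,|S|$ components. Hence $\sigma\ge1/(1+\sqrt\varepsilon)$.

The ratio of the two bounds tends to 2 as $n\to\infty$ and $\varepsilon\to0$. ■

## 3. Formulations

### 3.1. Trees and connectors

**Proposition 3.1.** $\nu\le\nu^*\le\sigma$.

**Proof.** The first inequality is immediate. Let $H$ be a spanning terminal tree and let $S\subseteq V$. Delete the vertices of $S$ from $H$ one at a time. Deleting a vertex $v$ of $H$ increases the number of components by at most $d_H(v)-1$. At the end there are at least $c(S)$ components. Thus $a^H(S)\ge c(S)-1$. Summing over a fractional packing gives $w(S)\ge\nu^*(c(S)-1)$. ■

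It is convenient to replace trees by systems of paths. A *connector* is a set $C$ of $k-1$ terminal paths whose pairs of ends form a spanning tree on $T$. The paths may intersect. Let $b^C(v)$ be the number of them that contain $v\in V$. Connectors exist because $G$ is connected. Connectors with edge-disjoint paths were introduced in [23].

**Proposition 3.2.** *For every connector $C$ there is a spanning terminal tree $H$ with $a^H\le b^C$.*

**Proof.** Number the terminals $t_1,\dots,t_k$ so that, for each $i\ge2$, a path $P_i\in C$ joins $t_i$ to an earlier terminal. Start with the tree consisting of $t_1$. For $i=2,\dots,k$, follow $P_i$ from $t_i$ until it first meets the current tree, and add this subpath.

The result is again a tree whose leaves are terminals. Its load rises by one at each nonterminal of the added subpath, including the meeting vertex, and nowhere else. ■

The fractional packing of connectors and its dual are

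$$\max\Big\{\sum_C y_C\ :\ \sum_C y_C\,b^C\le w,\ \ y\ge0\Big\}, \tag{2}$$

$$\min\{w\cdot x\ :\ b^C\cdot x\ge1\text{ for every connector }C,\ \ x\ge0\}. \tag{3}$$

Let $\nu^\circ$ be their common value. Proposition 3.2 gives $\nu^\circ\le\nu^*$.

For $x\ge0$ and distinct $s,t\in T$, let $d_x(s,t)$ be the least value of $x(P\cap V)$ over terminal paths $P$ from $s$ to $t$. Set $d_x(s,t)=\infty$ if there is no such path. Then

$$M(x)=\min_C\, b^C\cdot x$$

is the weight of a minimum spanning tree on $T$ with lengths $d_x$. So the constraints of (3) can be separated in polynomial time, and (3) can be solved in polynomial time [12].

### 3.2. Comparing the formulation with toughness

We grow balls of equal radius around the terminals, as in the rounding of node multiway cuts in [4]; see also [11]. We compare the resulting cuts with a minimum spanning tree, in the spirit of the treatment of Steiner edge cuts in [2].

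For $v\in V$, let $\rho(v)$ be the least total $x$-value of the internal vertices of a path from a terminal to $v$. Such a path can be chosen with no internal terminal. For $\theta\ge0$, put

$$S_\theta=\{v\in V:\ \rho(v)\le\theta<\rho(v)+x_v\}.$$

**Lemma 3.1.** *For every $x\ge0$,*

$$\int_0^\infty w(S_\theta)\,d\theta=w\cdot x\qquad\text{and}\qquad\int_0^\infty\big(c(S_\theta)-1\big)\,d\theta\ge\frac{M(x)}2 .$$

**Proof.** Vertex $v$ lies in $S_\theta$ for $\theta$ in an interval of length $x_v$. This gives the first identity.

Let $K_\xi$ be the graph on $T$ whose edges are the pairs with $d_x\le\xi$, and let $n(\xi)$ be its number of components. We show that $c(S_\theta)\ge n(2\theta)$. It suffices to prove that the ends of any terminal path $s,v_1,\dots,v_l,t$ avoiding $S_\theta$ are connected in $K_{2\theta}$.

We have $\rho(v_1)=0$ and $\rho(v_{i+1})\le\rho(v_i)+x_{v_i}$. No $v_i$ is in $S_\theta$, so induction gives

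$$\rho(v_i)+x_{v_i}\le\theta\qquad(1\le i\le l).$$

Let $s_i$ be a terminal attaining $\rho(v_i)$, and put $s_0=s$ and $s_{l+1}=t$. Consecutive terminals $s_i,s_{i+1}$ are joined by a walk of $x$-value at most $2\theta$ with no internal terminal. They are therefore equal or adjacent in $K_{2\theta}$, as required.

Finally, $n(\xi)-1$ is the number of edges longer than $\xi$ in a minimum spanning tree for $d_x$. Hence $\int_0^\infty(n(\xi)-1)\,d\xi=M(x)$. Substituting $\xi=2\theta$ completes the proof. ■

**Theorem 3.1.** *We have $\sigma\le2\nu^\circ\le2\nu^*$. A set $S$ with $c(S)\ge2$ and $w(S)/(c(S)-1)\le2\sigma$ can be found in polynomial time.*

**Proof.** Let $x$ be optimal for (3), so that $w\cdot x=\nu^\circ$ and $M(x)\ge1$. By Lemma 3.1, some $S_\theta$ has $c(S_\theta)\ge2$. Let $\sigma'$ be the least ratio $w(S_\theta)/(c(S_\theta)-1)$ among these sets.

Then $w(S_\theta)\ge\sigma'(c(S_\theta)-1)$ for every $\theta$. Integrating gives $\nu^\circ\ge\sigma'/2$. Thus

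$$\sigma\le\sigma'\le2\nu^\circ\le2\nu^*\le2\sigma .$$

There are at most $2|V|+1$ distinct sets $S_\theta$, and we can examine all of them. ■

By Theorem 2.2, this approximation factor is optimal under the Unique Games Conjecture.

**Remark 3.1.** The bound $\sigma\le2\nu^*$ is asymptotically tight. Let $G[V]$ be complete on $k$ vertices, give each vertex a pendant terminal, and take $w\equiv1$. Then $\sigma=1$. Every spanning terminal tree has total load $2(k-1)$, so $\nu^*\le k/(2k-2)$.

## 4. Polyhedral analysis

Give each pair of distinct terminals a nonnegative integer requirement $r(s,t)=r(t,s)$. For $A\subseteq V\cup T$, put

$$f(A)=\max\{r(s,t):\ s\in A\cap T,\ t\in T\setminus A\},$$

where an empty maximum is zero. Fix a real number $\beta$ with $0\le\beta<2/3$.

A triple $(W,F,E')$ is *admissible* if the following hold:

- $W\subseteq V$, and $F$ and $E'$ are disjoint subsets of $E$;
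- every edge of $E'$ has an end in $W$;
- no edge of $F$ has an end in $W$.

For such a triple, let $Q(W,F,E')$ be the set of $z\in\mathbb R^{E'}_+$ satisfying

$$z(\delta(A)\cap E')\ge f(A)-d_F(A)\qquad\forall A\subseteq V\cup T, \tag{4}$$

$$z(\delta(v)\cap E')\le\beta\qquad\forall v\in W. \tag{5}$$

This polyhedron is bounded, since each variable occurs in some inequality (5). We extend $z$ by zero outside $E'$.

We use the following uncrossing result of Jain [14]. It applies because $f-d_F$ is weakly supermodular.

**Lemma 4.1** ([14]). *Let $z\ge0$ satisfy (4), and let $E^+$ be its support. Let $\chi(A)\in\mathbb R^{E^+}$ be the incidence vector of $\delta(A)\cap E^+$. The span of the vectors $\chi(A)$, over the sets $A$ for which (4) is tight, has a basis indexed by a laminar family of tight sets.*

In the rest of this section, $Q(W,F,E')$ is nonempty, and $z$ is an extreme point of it that minimizes $z(E')$.

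**Claim 4.1.** *Every edge $e\in E'$ satisfies $z_e\le\beta/2<1/3$.*

**Proof.** Suppose $z_e>\beta/2$, and let $v\in W$ be an end of $e$. By (5), we have $z_e>z(\delta(v)\setminus\{e\})$.

Take any set $A$ with $e\in\delta(A)$, and let $A'=A\,\triangle\,\{v\}$. The vertex $v$ is not a terminal and meets no edge of $F$. So (4) has the same right side for $A$ and for $A'$. On the other hand,

$$z(\delta(A'))\le z(\delta(A))-z_e+z(\delta(v)\setminus\{e\})<z(\delta(A)).$$

Since (4) holds for $A'$, it is strict for $A$. Thus $z_e$ occurs in no tight inequality (4) and can be decreased slightly. This contradicts the minimality of $z(E')$. ■

**Theorem 4.1.** *If $W\ne\emptyset$, then some vertex of $W$ meets at most three edges in the support of $z$.*

**Proof.** Suppose that every vertex of $W$ meets at least four edges of the support $E^+$. In particular, $E^+\neq\emptyset$.

Let $\mathcal L$ be the laminar family given by Lemma 4.1. Since $z$ is an extreme point, the tight constraints (4) and (5) span $\mathbb R^{E^+}$. We can therefore choose $W'\subseteq W$, with (5) tight on $W'$, such that the vectors $\chi(A)$ for $A$ in

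$$\mathcal M=\mathcal L\cup\{\{v\}:v\in W'\}$$

form a basis. The family $\mathcal M$ is laminar, and $|\mathcal M|=|E^+|$.

For $A\in\mathcal L$, the vector $\chi(A)$ is nonzero and (4) is tight. Hence

$$z(\delta(A))\text{ is a positive integer for every }A\in\mathcal L. \tag{6}$$

By Claim 4.1, each such cut contains at least four edges of $E^+$. The same holds for the singletons from $W'$, by assumption.

An *incidence* is a pair $(e,u)$, where $e\in E^+$ and $u$ is an end of $e$. It lies in $A$ if $u\in A$. For $A\in\mathcal M$, let $m(A)$ be the number of members of $\mathcal M$ contained in $A$, including $A$ itself. We prove by induction that

$$A\text{ contains at least }2m(A)+2\text{ incidences.} \tag{7}$$

The *children* of $A$ are the maximal members of $\mathcal M$ properly contained in $A$. There are three cases.

*Case 1. $A$ has no child.* Then $m(A)=1$. The four edges in $\delta(A)\cap E^+$ give four incidences in $A$.

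*Case 2. $A$ has $j\ge2$ children.* Together they contain at least $2(m(A)-1)+2j\ge2m(A)+2$ incidences.

*Case 3. $A$ has exactly one child $B$.* Then $A$ is not a singleton, so $A\in\mathcal L$. By induction, $B$ contains at least $2m(A)$ incidences. We need two more in $A\setminus B$.

If $A\setminus B$ contains no incidence, then $\chi(A)=\chi(B)$. This contradicts linear independence.

If it contains exactly one incidence $(e,u)$, then the other end of $e$ lies in $B$ or outside $A$. Hence

$$z(\delta(A))=z(\delta(B))\pm z_e .$$

If $B\in\mathcal L$, this contradicts (6), because $0<z_e<1/3$. Otherwise $B=\{v\}$ with $v\in W'$. Then $z(\delta(A))\le\beta+\beta/2<1$, which again contradicts (6).

This proves (7). Summing (7) over the maximal members of $\mathcal M$ gives $2|E^+|\ge2|\mathcal M|+2$. This contradicts $|\mathcal M|=|E^+|$. ■

## 5. Reduction to degree three

**Theorem 5.1.** *Suppose there is $z\in\mathbb R^E_+$ with $z(\delta(A))\ge f(A)$ for all $A\subseteq V\cup T$ and $z(\delta(v))<2/3$ for all $v\in V$. Then there is $F\subseteq E$ such that*

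(a) *$d_F(A)\ge f(A)$ for all $A\subseteq V\cup T$;*

(b) *$d_F(v)\le3$ for all $v\in V$.*

*Such a set $F$ can be found in polynomial time.*

**Proof.** Let $\beta$ be the least value of $\max_{v\in V}z(\delta(v))$ over all $z\ge0$ satisfying the cut requirements. By hypothesis, $\beta<2/3$. We run Algorithm 1.

**Algorithm 1: Reduction to degree three.**

1. Set $W=V$, $F=\emptyset$ and $E'=E$.
2. While $W\ne\emptyset$:
   - compute an extreme point $z$ of $Q(W,F,E')$ minimizing $z(E')$;
   - delete from $E'$ every edge $e$ with $z_e=0$;
   - remove from $W$ a vertex that meets at most three edges of $E'$;
   - move from $E'$ to $F$ every edge that now has no end in $W$.
3. Return $F$.

We show that at the start of each iteration the triple is admissible and its polytope is nonempty. Initially this follows from Assumption 2 and the choice of $\beta$.

Suppose it holds at the start of an iteration. Theorem 4.1 provides the vertex to be removed from $W$. The last step then restores admissibility. Each edge moved to $F$ had value less than one, and it now contributes one to $d_F(A)$ for every cut that contains it. So the restriction of $z$ to the remaining edges lies in the new polytope.

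After $|V|$ iterations we have $W=\emptyset$, and therefore $E'=\emptyset$. Inequalities (4) then give (a).

When a vertex $v$ leaves $W$, it meets no edge of $F$ and at most three edges of $E'$. Edges enter $F$ only from $E'$, so (b) follows.

The cut constraints can be separated by minimum cut computations. Hence $\beta$ and all the required extreme points can be computed in polynomial time [12]. ■

**Corollary 5.1.** *Let $w\equiv1$, and let $r$ be a positive integer with $\sigma>6r$. Then one can find in polynomial time a subgraph in which $T$ is $r$-edge-connected and every nonterminal has degree at most three.*

**Proof.** By Theorem 3.1, program (2) has value at least $\sigma/2$. Scale an optimal solution so that $\sum_Cy_C=r$. Its load at every nonterminal is then at most $2r/\sigma<1/3$.

Define $z_e$ as the sum, over all connectors $C$, of $y_C$ times the number of paths of $C$ that use $e$. A terminal path through a nonterminal $v$ uses two edges at $v$, so $z(\delta(v))<2/3$. Every cut separating two terminals is crossed by some path of every connector, so its $z$-value is at least $r$. Now apply Theorem 5.1 with all requirements equal to $r$. ■

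## 6. Packing terminal trees

### 6.1. The approximate min–max theorem

We use the following theorem of DeVos, McDonald and Pivotto.

**Theorem 6.1** ([8]). *Let $p$ be a positive integer.*

(a) *If $T$ is $(5p+4)$-edge-connected, there are $p$ edge-disjoint Steiner trees.*

(b) *If $T$ is $(6p+6)$-edge-connected, there are $p$ connectors whose paths are all pairwise edge-disjoint.*

Part (b) is usually stated for families of edge-disjoint paths with ends in $T$ that connect $T$ once each path is replaced by an edge. Splitting paths at internal terminals and discarding superfluous ones gives the form above.

**Theorem 6.2.** *Let $w\equiv1$, and let $p$ be a positive integer.*

(a) *If $\sigma>30p+24$, there are $p$ element-disjoint Steiner trees.*

(b) *If $\sigma>36(p+1)$, there are $p$ connectors such that each nonterminal lies on at most one of their paths.*

**Proof.** Apply Corollary 5.1 with $r=5p+4$ for (a) and $r=6p+6$ for (b). Then apply Theorem 6.1 to the resulting subgraph. In case (a), repeatedly remove nonterminal leaves from the trees.

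Each tree or path uses at least two edges at every nonterminal that it contains. These trees or paths are edge-disjoint, and nonterminals have degree at most three in the subgraph. So no nonterminal belongs to two of them. ■

**Proof of Theorem 1.1.** By Proposition 3.1, Theorem 3.1 and Remark 3.1, it remains to show that $\nu\ge\sigma/36-2$. Put $p=\lceil\sigma/36\rceil-2$. We may assume $p\ge1$. Note that $\sigma>36(p+1)$.

Form $G_w$ by replacing each $v\in V$ with $w(v)$ copies of capacity one. Two vertices of $G_w$ are adjacent when their originals are adjacent in $G$.

Given a set $S'$ of nonterminals of $G_w$, let $S\subseteq V$ consist of the vertices all of whose copies lie in $S'$. Then $|S'|\ge w(S)$. Two terminals are connected in $G_w-S'$ exactly when they are connected in $G-S$. Hence $G_w$ has terminal toughness at least $\sigma$.

Apply Theorem 6.2(b) to $G_w$. Each resulting path projects to a walk in $G$, and this walk contains a terminal path with the same ends. We obtain connectors $C_1,\dots,C_p$ of $G$ with $\sum_i b^{C_i}\le w$. Proposition 3.2 turns them into $p$ spanning terminal trees with total load at most $w$. Thus $\nu\ge p\ge\sigma/36-2$. ■

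### 6.2. Graphs of bounded degree

In this subsection, terminals may have arbitrary degree.

**Theorem 6.3.** *Suppose every nonterminal has degree at most $\Delta$. Let $\lambda$ be the edge-connectivity of $T$, and let $p$ be a positive integer.*

(a) *If $\lambda>\frac32\Delta(5p+4)$, there are $p$ element-disjoint Steiner trees.*

(b) *There is a polynomial-time $O(\Delta)$-approximation algorithm for packing element-disjoint Steiner trees.*

**Proof.** Let $r=\lceil2\lambda/(3\Delta)\rceil-1$, and give every edge the value $r/\lambda$. Every cut separating two terminals has value at least $r$. Every nonterminal has fractional degree at most $\Delta r/\lambda<2/3$.

Theorem 5.1 gives a subgraph in which $T$ is $r$-edge-connected and nonterminals have degree at most three. As in Theorem 6.2, edge-disjoint Steiner trees in this subgraph become element-disjoint once nonterminal leaves are pruned.

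In case (a) we have $r\ge5p+4$, so Theorem 6.1(a) applies.

For (b), Lau's algorithm [17] finds $\lfloor r/K\rfloor$ edge-disjoint Steiner trees in polynomial time, where $K$ is an absolute constant. If this number is zero, we return a single Steiner tree of $G$. In either case we obtain $\Omega(\lambda/\Delta)$ trees. No packing has more than $\lambda$ trees. ■

**Remark 6.1.** The order $\lambda/\Delta$ in (a) is best possible. Take two terminals and $j$ further vertices. Join each of these $j$ vertices to each terminal by $\lfloor\Delta/2\rfloor$ paths of length two, all with distinct middle vertices. Then $\lambda=j\lfloor\Delta/2\rfloor$, but there are only $j$ element-disjoint Steiner trees.

### 6.3. Closed trails through the terminals

A graph is *$t$-tough* if every vertex set whose deletion leaves $j\ge2$ components has size at least $tj$. Chvátal [6] conjectured that some constant toughness forces a Hamiltonian cycle. Our theorem gives a related statement in which only the terminals may be revisited.

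**Corollary 6.1.** *If $w\equiv1$ and $\sigma>108$, then $G$ has a closed trail that visits every terminal and visits each nonterminal at most once. In particular, this holds for every stable set of at least two terminals in a 108-tough graph.*

**Proof.** Apply Theorem 6.2(b) with $p=2$, and replace each path by an edge. This gives two edge-disjoint spanning trees of a multigraph on $T$.

We follow Jaeger's argument [13]. The first tree has an even number of vertices of odd degree. The second tree contains an edge set whose odd-degree vertices are exactly these. The union of this edge set with the first tree is connected and Eulerian. Expanding an Euler tour back into paths gives the required trail.

If $G$ is 108-tough, then $|S|\ge108\,c(S)$ whenever $c(S)\ge2$. Hence $\sigma>108$. ■

## 7. Conclusion

The coefficients of the terminal tree inequalities define a packing problem that vertex separators control up to a constant factor, even though the inequalities are NP-hard to separate. For fractional packings the best constant is exactly 2.

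For integral packings we have not determined the best constant. The least $C$ for which $\sigma\le C\nu+O(1)$ always holds lies between 2 and 36. Our bound is a product of three factors: 2 from Theorem 3.1, 3 from the rounding, and 6 from Theorem 6.1(b). Any progress on edge-disjoint connectors therefore improves it directly.

Two further questions remain. Can the threshold $2/3$ in Theorem 5.1 be raised, perhaps with an additive loss in connectivity? Can the factor $O(\Delta)$ in Theorem 6.3(b) be reduced to $O(\log\Delta)$?
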